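# What Many Observational Analyses Can Add to an Experiment When One of Them Is Valid

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment gives a Gaussian estimate of $d$ treatment effects, with known covariance proportional to the identity. Independent observational data give $M$ competing estimates. One of them, not known in advance, is unbiased and Gaussian with $s$ times the experimental standard error. The others are arbitrary. We determine the largest fraction of the experimental mean squared error that an estimator can be guaranteed to remove. For all $d$, $M$ and $s$, it equals

$$\frac{M^{-2/d}}{s^2+d^2/(d^2+\log M)}$$

up to universal constants. For a single effect, if $M\to\infty$ and $s^2\log M\to0$, it is asymptotic to $2\log M/M^2$. In the same regime we characterize the leading constant in every fixed dimension, and evaluate it in dimensions 1, 8 and 24 through a connection with sphere packing. These gains are attained by estimators that remain robust when no observational analysis is valid.

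## 1. Introduction

Observational data rarely produce a single estimate of a treatment effect. Each choice of comparison group, covariates and functional form produces another. LaLonde (1986) made this point by setting many such estimates beside an experimental benchmark. It is natural to hope that the experiment can pick out a valid analysis, whose much greater precision can then be used.

Yang, Lin, Athey, Jordan and Imbens (2025) develop this idea for one analysis at a time, with experimental folds choosing the weight given to an observational loss. Their theory covers a single observational loss. Their case study, however, reports 48 analyses. This paper asks what such a menu is worth.

We grant the favorable assumption that one entry of the menu is valid. To see the difficulty, let the experimental estimate be $Y\sim\mathcal N(\tau,1)$, and suppose that $\tau$ is exactly one of $M$ known numbers. If the numbers are far apart, the experiment identifies the right one. If they nearly coincide, any of them will do. In between, they can be too close to tell apart and yet cover a range much wider than the experimental error. We show that the hardest spacing is about $\pi\sqrt{2/\log M}$. At that spacing, no estimator can guarantee a reduction in mean squared error (MSE) larger than $(2+o(1))\log M/M^2$.

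There are three main results, all in the Gaussian model of Section 2.

1. We find the guaranteed gain up to universal constants, for every number of effects, number of analyses and observational precision (Theorem 5.1).
2. For fixed $d$, $M\to\infty$ and $s^2\log M\to0$, we find its exact asymptotics (Theorem 5.2). The constant is determined by the sparsest positive cubature rule for band-limited functions. Asymptotically hardest menus in dimensions 1, 8 and 24 come from the integer, $E_8$ and Leech lattices.
3. For fixed $d$ and an exact valid analysis, we show that any sufficiently dense menu in a large cube is asymptotically worth only as much as knowing the cube (Proposition 5.3). Small gains therefore do not require a regular configuration.

## 2. Identification

Let $\tau\in\mathbb R^d$ collect the effects of interest in the experimental population. The case $d=1$ is the average treatment effect, and $d>1$ covers, for example, equally precise subgroup effects. We measure everything in experimental standard errors. We observe an experimental estimate $Y$ and observational estimates $X=(X_1,\dots,X_M)$, each in $\mathbb R^d$.

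**(EXP)** $Y\sim\mathcal N(\tau,\mathbf I_d)$, and $Y$ is independent of $X$.

**(OBS)** $X_k\sim\mathcal N(\tau,s^2\mathbf I_d)$ for at least one unknown index $k$. The number $s\ge0$ is known. The joint law of $X$ is otherwise unrestricted.

The analyses may share data, and the invalid ones may have any biases. If the two sources have equal variances per unit, then $s^2=N^{\rm exp}/N^{\rm obs}$.

The experimental estimate has risk $d$. We define the *guaranteed gain* by

$$G_d(M,s)=1-\frac1d\,\inf_{\widehat\tau}\ \sup\ \mathbb E\|\widehat\tau(Y,X)-\tau\|^2 ,$$

where the supremum is over all $\tau$ and all laws of $X$ satisfying (EXP) and (OBS).

## 3. Minimax Combination

Let $\varphi$ be the standard normal density on $\mathbb R^d$, and let $I(p)=\int\|\nabla p\|^2/p$ denote Fisher information. For a prior $\mu$, write $J(\mu)=I(\mu*\varphi)$. Brown's identity (Brown, 1971) states that the Bayes risk for estimating $\tau\sim\mu$ from $Y$ is $d-J(\mu)$.

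### 3.1. Case I: An exact analysis

When $s=0$, the effect lies in the finite set $A=\{X_1,\dots,X_M\}$. By the minimax theorem for a finite parameter set, the best gain that can be guaranteed on $A$ is

$$G(A)=\frac1d\min_{\mu(A)=1}J(\mu).$$

It is attained in two steps.

**Step 1.** Choose weights $\mu$ on the menu to minimize $J(\mu)$. This is a convex program in $M$ variables.

**Step 2.** Report the posterior mean of $\tau$ given $Y$ under those weights.

Our problem is thus closely tied to the smallest Fisher information of a mixture of $M$ unit-variance Gaussians. For every $s\ge0$ and every prior $\mu$ on points $x_1,\dots,x_M$,

$$G_d(M,s)\le J(\mu)/d. \tag{1}$$

Indeed, take independent $X_k\sim\mathcal N(x_k,s^2\mathbf I_d)$. Their law does not depend on which $x_k$ equals $\tau$, so the Bayes risk is $d-J(\mu)$.

### 3.2. General setting

We also want to allow noise in the valid analysis, and to be protected if (OBS) fails. Let $A^r$ be the set of points within distance $r$ of $A$.

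**Lemma 3.1.** *Let $r,g>0$ and $\eta\in(0,1)$. Suppose that $J(\mu)\ge g$ for every finitely supported prior $\mu$ that satisfies $\mu(A^r)\ge1-\eta$ for some set $A$ of at most $M$ points. Then there is an estimator whose risk is at most $d+g/\eta$ under (EXP) alone, and at most*

$$d-g\Big(1-\frac{4ds^2}{\eta r^2}\Big)$$

*if (OBS) also holds.*

The proof is in Section B.1.

## 4. Case Study: The LaLonde Dataset

Yang et al. (2025) cross six comparison groups with eight regression specifications. The resulting observational estimates range from $-15205$ to $1377$ dollars. The experiment has 445 units and a standard error of about 660 dollars. The following bound, proved in Section B.2, is informative for menus of this size.

**Proposition 4.1.** *For all $M\ge1$ and $s\ge0$, we have $G_1(M,s)\le(4/M+0.0054)^2$.*

For $M=48$ the bound is below $0.008$. In the Gaussian model, a promise that one of 48 analyses is exactly right therefore guarantees less than adding four units to this experiment. This is a worst case over menus, and a particular menu can be worth more.

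Choosing the analysis by cross-validation can also do harm. In our units, the $K$-fold criterion of Yang et al. for the scalar Gaussian case, with weight $\lambda\in[0,1]$ on $X_k$, is

$$S\Big(\frac{K-\lambda}{K-1}\Big)^2+\lambda^2(X_k-Y)^2,\qquad S\sim\chi^2_{K-1}.$$

Suppose one extends their method by minimizing over $k$ as well as $\lambda$. This selects the analysis nearest to $Y$, with a weight that tends to $\min\{1,(X_k-Y)^{-2}\}$ as $K\to\infty$.

Take the menu $\{-2,0,2\}$ and $\tau=0$. The limiting estimate has magnitude at least 2 whenever $|Y|>1$. Its MSE is at least $4\,\mathbb P(|Y|>1)>1.26$, although one of the three analyses is exact.

## 5. Theory

### 5.1. The gain in finite samples

**Theorem 5.1.** *There are universal constants $c,C>0$ such that, for all integers $d,M\ge1$ and all $s\ge0$,*

$$c\,\gamma\le G_d(M,s)\le C\gamma,\qquad \gamma:=\frac{M^{-2/d}}{s^2+d^2/(d^2+\log M)}.$$

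*Moreover, one estimator has risk at most $d(1-c\gamma)$ under (EXP) and (OBS), and at most $d(1+C\gamma)$ under (EXP) alone.*

The proof is in Section C.1. For one effect, large $M$ and equal variances per unit, the observational data are worth on the order of

$$\frac{\min\{N^{\rm obs},\,N^{\rm exp}\log M\}}{M^2}$$

additional experimental units. Once $N^{\rm obs}$ exceeds $N^{\rm exp}\log M$, more observational data do not change this order.

The situation improves when the same analysis is valid for many effects. For bounded $s$, the gain stays bounded away from zero if and only if $\log M=O(d)$.

### 5.2. The exact constant

Write $B_R$ for the open ball of radius $R$ about the origin, $|S|$ for the volume of a set $S$, and $v_d=|B_1|$. Let $\lambda_d$ be the first Dirichlet eigenvalue of the unit ball. It is the square of the first positive zero of the Bessel function of order $d/2-1$. We use the Fourier transform $\widehat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$.

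Let $\mathcal F_\omega$ be the class of real Schwartz functions whose Fourier transforms have compact support in $B_\omega$. Let $\mathcal Q_\omega$ be the class of nonnegative measures $\nu$ that integrate all of them exactly:

$$\int F\,d\nu=\int F\,dx\qquad\text{for all }F\in\mathcal F_\omega .$$

Define

$$n(R)=\min_{\nu\in\mathcal Q_1}\#(\operatorname{supp}\nu\cap B_R),\qquad \rho_d=\sup_{R>0}\frac{n(R)}{|B_R|},\qquad \Delta_d=\frac{v_d}{(4\pi)^d\rho_d}.$$

Thus $\rho_d$ is the density of nodes that an exact positive cubature rule needs.

We compare $\Delta_d$ with two sphere-packing constants. The first, $\Delta_d^{\rm lat}$, is the greatest density of a lattice packing. The second is the linear programming bound of Cohn and Elkies (2003),

$$\Delta_d^{\rm LP}=\inf_f\ \frac{v_d}{2^d}\,\frac{f(0)}{\int f}.$$

The infimum is over even real Schwartz functions with $\widehat f\ge0$, $\int f>0$, and $f\le0$ outside $B_1$.

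**Theorem 5.2.** *Fix $d$, and let $M\to\infty$ with $s^2\log M\to0$. Then*

$$G_d(M,s)\sim\kappa_d\,\frac{\log M}{M^{2/d}},\qquad \kappa_d=\frac{\lambda_d}{2\pi^2d^2}\Big(\frac{v_d^2}{\Delta_d}\Big)^{2/d}.$$

*This gain is attained asymptotically by estimators whose worst-case risk under (EXP) alone is $d+o(1)$. Furthermore,*

$$\Delta_d^{\rm lat}\le\Delta_d\le\Delta_d^{\rm LP}. \tag{2}$$

*Both inequalities are equalities for $d=1,8,24$, and*

$$\kappa_1=2,\qquad \kappa_8=\frac{(2/3)^{1/4}\lambda_8}{128\pi},\qquad \kappa_{24}=\frac{\lambda_{24}}{1152\,\pi\,(12!)^{1/12}}.$$

The proof is in Section C.2. Its idea is that small Fisher information forces the prior to act locally as a cubature rule, up to frequency $\sqrt{(2/d)\log M}$. A prior with $M$ atoms can do so only on a limited volume. The Faber–Krahn inequality turns this limit on volume into a lower bound on information, and an entropy argument gives a matching prior.

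### 5.3. Irregular menus

**Proposition 5.3.** *For each $d$ there is $c_d>0$ with the following property. Let $A_L$ be a finite subset of a cube of side $L$, such that every point of the cube is within $c_d/\sqrt{\log L}$ of $A_L$. Then $G(A_L)\sim4\pi^2/L^2$ as $L\to\infty$.*

The proof is in Section C.3. The same gain is available from knowing only that $\tau$ lies in the cube.

By a union bound over small cells, $C_dL^d(\log L)^{1+d/2}$ independent uniform points satisfy the hypothesis with probability tending to one. For a single effect, $M$ randomly scattered analyses can therefore have a gain of order only $(\log M)^3/M^2$.

## 6. Related Work

With one possibly biased estimate, the trade-off between robustness and efficiency is studied by Bickel (1983), Armstrong, Kline and Sun (2025), and Yang et al. (2025). Lin, Bickel and Ding (2026) give a sensitivity analysis. Work with several auxiliary estimates includes shrinkage methods (García Meixide and Ríos Insua, 2026; Zhang, Ham and Jasin, 2026) and the hierarchical model of Wu, Salazar, Green and Blei (2026). We place no model on the biases and study the minimax risk as a function of $M$.

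Using trusted data to choose from a list also appears in aggregation (Tsybakov, 2003) and semi-verified learning (Charikar, Steinhardt and Valiant, 2017). Aggregation gives a risk of order $\log M$ in our units. This does not determine the gain once $\log M$ is large relative to $d$.

The closest classical result concerns a bounded normal mean. Levit (1980) and Bickel (1981) proved that the minimax risk on an interval of length $L$ is

$$1-4\pi^2/L^2+o(L^{-2}). \tag{3}$$

Berkhin and Levit (1980) obtained the multivariate version in terms of Dirichlet eigenvalues. Theorem 5.2 is the counterpart for a parameter set of bounded cardinality and unrestricted diameter.

For priors with $M$ atoms, Stam's (1959) entropy inequality already gives $J(\mu)\ge dM^{-2/d}$. Random codes match this when $d\to\infty$ with $\log M$ proportional to $d$ (see Merhav, Guo and Shamai, 2010). Theorem 5.1 shows that this bound has the right order exactly when $\log M=O(d^2)$. Wu and Verdú (2010) and Ma, Wu and Yang (2024) study related questions of capacity and approximation for finite Gaussian mixtures. We know of no earlier determination of their least Fisher information in fixed dimension.

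Several tools in the proofs are borrowed:

- The positivity argument for (2) is a Euclidean version of the design bounds of Delsarte, Goethals and Seidel (1977) and Yudin (1997).
- The link between spectral gaps and dual lattice packings is familiar for stealthy point patterns (Torquato, Zhang and Stillinger, 2015).
- Flatness of periodized Gaussians underlies the smoothing parameter of Micciancio and Regev (2007).
- Bounding a conditional mean by relative entropy follows Russo and Zou (2016).
- We also use Korobov's (1959) lattice rules, Wilson's (2000) layered coupling, and the duality argument for positive cubature of Mhaskar, Narcowich and Ward (2001).

## 7. Discussion

For a single effect, including a valid analysis in a long menu guarantees very little. The value falls almost quadratically with the length of the menu. The bounds suggest two remedies: shorten the menu on substantive grounds, or require the same analysis to be valid for many effects.

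The results assume a Gaussian experimental estimate with known isotropic covariance. The estimator of Section 3.1 comes from a finite convex program, whereas the robust estimator of Lemma 3.1 comes from an existence argument. We have not evaluated $\Delta_d$ outside dimensions 1, 8 and 24. When $s^2\log M$ does not vanish, we have found the order of the gain but not its leading constant.

---

# SUPPLEMENTARY MATERIAL

Section A states four auxiliary lemmas. Sections B and C prove the results in the main text, and Section D proves the lemmas.

## A. Preliminaries

The first two lemmas give lower bounds on Fisher information.

**Lemma A.1.** *Let $p$ be a density with $\sqrt p\in H^1(\mathbb R^d)$. Suppose that $\int_Sp\ge1-\eta$, where $|S|<\infty$ and $0<\eta\le1/16$. Then*

$$I(p)\ge4\lambda_d\Big(\frac{v_d}{|S|}\Big)^{2/d}\,\frac{(\sqrt{1-\eta}-\eta^{1/4})^2}{(1+\sqrt\eta)^2}.$$

*The last fraction is at least $1/8$ and tends to one as $\eta\to0$. Also, $4\lambda_d\ge d^2$.*

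**Lemma A.2.** *Let $F\in\mathcal F_\omega$ for some $\omega$, and define $k$ by $\widehat k(\xi)=\widehat F(\xi)e^{\|\xi\|^2/2}$. Then every prior $\mu$ satisfies*

$$\Big\|F*\mu-\Big(\int F\Big)\,\mu*\varphi\Big\|_1\le\sqrt{J(\mu)}\int\|z\|\,|k(z)|\,dz .$$

The next two construct priors with small information. Call $a$ an *envelope* if it is a continuous, compactly supported density with $\sqrt a\in H^1$. We use two examples:

- On the cube $(-L/2,L/2)^d$, the envelope $\prod_i(2/L)\cos^2(\pi x_i/L)$ has information $4\pi^2d/L^2$.
- On $B_1$, the square of the normalized first Dirichlet eigenfunction has information $4\lambda_d$.

**Lemma A.3.** *Let $\nu$ be a random nonnegative measure whose expectation is Lebesgue measure. Suppose that $\nu*\varphi$ is finite and positive, with $\|\nabla\log(\nu*\varphi)\|\le\varepsilon$ everywhere. Let $a$ be an envelope, let $m=\int a\,d\nu$, and let $\mathcal E$ be an event with $\mathbb E[m1_{\mathcal E}]>0$. Then some outcome in $\mathcal E$ has $m>0$ and*

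$$J(a\nu/m)\le\frac{\big(\sqrt{I(a)}+2\varepsilon\big)^2}{\mathbb E[m1_{\mathcal E}]}.$$

*When $\mathcal E$ is the whole sample space, the denominator is one.*

**Lemma A.4.** *Fix $d$.*

*(a) There is $C_d$ such that every $\nu\in\mathcal Q_1$ gives mass at most $C_d$ to every unit ball.*

*(b) Fix $\eta>0$ and an envelope $a_0$ that vanishes outside a bounded open set $D$. Let $L\to\infty$, and let $\nu_L\in\mathcal Q_\omega$ with $\omega^2\ge(2+\eta)\log L$. Then there are priors $\mu_L$, concentrated on $\operatorname{supp}\nu_L\cap L(D+B_\eta)$, with*

$$J(\mu_L)\le(1+o(1))\,I(a_0)/L^2 .$$

Throughout, $F_0$ is a fixed probability density in $\mathcal F_1$, obtained by squaring and normalizing a nonzero member of $\mathcal F_{1/2}$. For $0<\alpha<1$, we let $\psi_\alpha$ be an even smooth function with values in $[0,1]$, equal to one on $B_\alpha$ and compactly supported in $B_1$.

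## B. Proofs in Sections 3 and 4

### B.1. Proof of Lemma 3.1

Fix a set $A$ of at most $M$ points, and put

$$b(\tau)=d-g+(g/\eta)\,1\{\tau\notin A^r\}.$$

Every finitely supported prior satisfies $d-J(\mu)\le\int b\,d\mu$. If $\mu(A^r)\ge1-\eta$, this follows from the hypothesis. Otherwise the right side is at least $d$.

By the finite minimax theorem, for each $\varepsilon>0$ and each finite set of parameters, some estimator $\delta(Y)$ has risk at most $b+\varepsilon$ on that set. Now consider the sets

$$\{\delta\in L^2(\varphi):\ \mathbb E_\tau\|\delta(Y)-\tau\|^2\le b(\tau)+\varepsilon\},\qquad \tau\in\mathbb R^d,\ \varepsilon>0.$$

They are convex, and they are closed by Fatou's lemma. Those with $\tau=0$ are bounded, hence weakly compact. We have just shown that the family has the finite intersection property. Hence some estimator $\delta_A$ has risk at most $b(\tau)$ for every $\tau$.

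Round each $X_k$ to a fixed countable grid, moving it by at most $r/2$. Let $A$ be the rounded menu, and report $\delta_A(Y)$. There are countably many possible sets $A$, so this rule is measurable. By independence, its risk is at most

$$d-g+(g/\eta)\,\mathbb P(\tau\notin A^r).$$

Under (OBS), Markov's inequality bounds the probability by $4ds^2/r^2$. ∎

### B.2. Proof of Proposition 4.1

Let $\nu$ put mass $\pi/2$ at each point of $(\pi/2)\mathbb Z+t$, where $t$ is uniform over one period. Poisson summation gives

$$\nu*\varphi(y)=1+2\sum_{l\ge1}e^{-8l^2}\cos\big(4l(y-t)\big).$$

Thus Lemma A.3 applies with

$$\varepsilon=\frac{8\sum_{l\ge1}le^{-8l^2}}{1-2\sum_{l\ge1}e^{-8l^2}}<0.0027 .$$

Take the cosine envelope on an open interval of length $M\pi/2$. The interval contains at most $M$ atoms, and $\sqrt{I(a)}=4/M$. The claim follows from (1). ∎

## C. Proofs in Section 5

### C.1. Proof of Theorem 5.1

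All constants in this subsection are universal. Put $\beta^2=1+(\log M)/d^2$, so that

$$\gamma=\frac{M^{-2/d}}{s^2+\beta^{-2}},\qquad M^{-1/d}=e^{-d(\beta^2-1)}.$$

**Step 1: Attaining the gain.** Set $r^2=512d(s^2+\beta^{-2})$ and $\eta=1/64$. By Lemma 3.1, it suffices to prove that $J(\mu)\ge cd\gamma$ whenever $\mu(A^r)\ge63/64$ and $\#A\le M$. Write $p=\mu*\varphi$.

Suppose that a density $F$ satisfies

$$\int\|x\|^2F\le Cd/\beta^2,\qquad \|F*\mu-p\|_1\le1/64. \tag{4}$$

Let $r'=r+8\sqrt{Cd}/\beta$. By Markov's inequality, $p$ gives mass at least $61/64$ to $A^{r'}$. This set has volume at most $Mv_d(r')^d$. Lemma A.1 then gives

$$J(\mu)\ge\frac{d^2M^{-2/d}}{8(r')^2}\ge cd\gamma .$$

If $\beta$ is at most a universal constant $\beta_0$, chosen below, then $F=\varphi$ satisfies (4). If $J(\mu)>d\beta^2M^{-2/d}$, the desired bound already holds. It remains to find $F$ when

$$\beta>\beta_0,\qquad \sqrt{J(\mu)}\le\sqrt d\,\beta e^{-d(\beta^2-1)}.$$

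Let $f_0$ be the one-dimensional version of $F_0$. For $b\ge1$, put $F(x)=\prod_i bf_0(bx_i)$. The kernel in Lemma A.2 is a product of copies of $k_1$, where $\widehat k_1(\xi)=\widehat f_0(\xi/b)e^{\xi^2/2}$. By Cauchy–Schwarz and Plancherel,

$$\int(1+|z|)\,|k_1|\le C\big(\|\widehat k_1\|_2+\|\widehat k_1''\|_2\big)\le Ce^{b^2}.$$

Since $\|z\|\le\prod_i(1+|z_i|)$, we obtain $\int\|z\|\,|k|\le e^{C_1db^2}$.

Choose $b^2=\beta^2/(2C_1)$. Lemma A.2 gives

$$\|F*\mu-p\|_1\le\sqrt d\,\beta e^{-d(\beta^2/2-1)}.$$

For sufficiently large $\beta_0$, we have $b\ge1$ and the right side is at most $1/64$ for every $d$. The second moment of $F$ is $Cd/b^2$. This proves (4).

**Step 2: The bound $G_d(M,s)\le C\beta^2M^{-2/d}$.** Since $G_d\le1$, we may assume that $M^{1/d}\ge10$. Choose a prime $q\in[M/2,M]$, and put $R=\sqrt d\,M^{1/d}/20$.

Using $v_d\le(2\pi e/d)^{d/2}$, the number of integer vectors of length at most $R$ is at most

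$$v_d(R+\sqrt d/2)^d\le(\sqrt{2\pi e}/10)^dM<q .$$

In particular $R<q$, so each nonzero such vector $l$ is nonzero modulo $q$. For uniform $z\in\{0,\dots,q-1\}^d$, the congruence $l\cdot z\equiv0\pmod q$ has probability $1/q$. By a union bound, some $z$ satisfies none of these congruences.

Set $\omega^2=25d\beta^2$ and $L=2\pi R/\omega$. Consider the lattice

$$\Lambda=L(\mathbb Z^d+\mathbb Zz/q).$$

Every translate of $\Lambda$ has at most $q\le M$ points in the open cube $(-L/2,L/2)^d$. Its dual lattice is

$$\Lambda^*=\{2\pi l/L:\ l\in\mathbb Z^d,\ l\cdot z\equiv0\ (\mathrm{mod}\ q)\},$$

which has no nonzero vector shorter than $\omega$.

By comparing volumes, $\Lambda^*$ has at most $(2h+3)^d$ points in $B_{(h+1)\omega}$. Since $\omega^2\ge25d$,

$$\sum_{\xi\in\Lambda^*\setminus\{0\}}\|\xi\|e^{-\|\xi\|^2/2}\le\sum_{h\ge1}(2h+3)^d(h+1)\,\omega\, e^{-h^2\omega^2/2}\le\tfrac12e^{-\omega^2/4}.$$

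Let $\nu$ be the counting measure of a uniformly shifted copy of $\Lambda$, normalized to have Lebesgue expectation. By Poisson summation, $\nu*\varphi\ge1/2$ and

$$\|\nabla\log(\nu*\varphi)\|\le e^{-\omega^2/4}\le M^{-1/d}.$$

The cosine envelope on the cube has information $4\pi^2d/L^2=10^4d\beta^2M^{-2/d}$. Lemma A.3 and (1) finish this step.

**Step 3: The bound $G_d(M,s)\le CM^{-2/d}/s^2$ for $s>0$.** Let $m=\lfloor M^{1/d}\rfloor$. If $m=1$, let all the analyses coincide. Then $G_d(M,s)\le1/(1+s^2)$, which suffices because $M^{-2/d}>1/4$.

Suppose that $m\ge2$. The gain is nonincreasing in $M$, since entries can be repeated. It is therefore enough to construct a menu with $m^d$ entries.

For each coordinate $i$, independently draw:

- $W_i$ with the law of $2s\sqrt{\chi^2_3}$;
- $T_i$ uniform on $(0,1)$;
- $U_i$ with density $2\cos^2(\pi u)$ on $(-1/2,1/2)$.

Put $V_i=\tau_i+(m-1)W_iU_i$. Let $A_i$ consist of the points of $W_i(\mathbb Z+T_i)$ at distance less than $mW_i/2$ from $V_i$. Almost surely there are $m$ such points, and they include the grid point nearest to $\tau_i$.

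Given $W_i$, the error of that nearest point is uniform on $(-W_i/2,W_i/2)$. Unconditionally it is $\mathcal N(0,s^2)$, because a coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $(-1,1)$. Hence $A_1\times\dots\times A_d$ contains a point with law $\mathcal N(\tau,s^2\mathbf I_d)$.

List this point in position $k$, and list the others in uniformly random order. This satisfies (OBS) for each $k$. When $k$ has a uniform prior, the whole list is uniformly ordered, so it can be generated from $(W,T,V)$ without knowing $\tau$.

Since $\mathbb E[W_i^{-2}]=1/(4s^2)$, the Fisher information of $(Y,W,T,V)$ for each coordinate of $\tau$ is

$$1+\frac{\pi^2}{s^2(m-1)^2}.$$

Apply the van Trees inequality (Gill and Levit, 1995) with increasingly diffuse product priors. The minimax risk is at least $d$ divided by this information. Therefore

$$G_d(M,s)\le\frac{\pi^2}{s^2(m-1)^2}\le\frac{9\pi^2M^{-2/d}}{s^2}.$$

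Finally, $\min\{\beta^2,s^{-2}\}\le2/(s^2+\beta^{-2})$. Steps 2 and 3 thus give $G_d(M,s)\le C\gamma$. ∎

### C.2. Proof of Theorem 5.2

Constants may now depend on $d$ and on fixed test functions. Write

$$t_M=d\kappa_d\frac{\log M}{M^{2/d}}=4\lambda_d\Big(\frac{v_d\rho_d}{M}\Big)^{2/d}\frac{2\log M}{d}.$$

We must prove that $d\,G_d(M,s)\sim t_M$.

**Step 1: The comparison with sphere packing.** Let $\Lambda^*$ be a lattice with minimum distance one and packing density $\Delta$. Let

$$\Lambda=\{x:\ x\cdot\xi\in2\pi\mathbb Z\text{ for all }\xi\in\Lambda^*\}.$$

This lattice has $v_d/((4\pi)^d\Delta)$ points per unit volume. By Poisson summation, the normalized counting measure of each translate belongs to $\mathcal Q_1$. Averaging over translates gives

$$n(R)\le\frac{v_d|B_R|}{(4\pi)^d\Delta}\qquad\text{for every }R.$$

Thus $\Delta_d\ge\Delta_d^{\rm lat}$.

For the other inequality, let $f$ be admissible in the definition of $\Delta_d^{\rm LP}$, and fix $\alpha\in(0,1)$. Define $H$ and $F$ by

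$$\widehat H=f(\cdot/\alpha),\qquad \widehat F=\psi_\alpha\widehat H.$$

Then $H\ge0$, $F\in\mathcal F_1$ and $\widehat H\le\widehat F$. Also,

$$\int F=f(0)>0,\qquad H(0)=\Big(\frac{\alpha}{2\pi}\Big)^d\int f.$$

Take $\nu\in\mathcal Q_1$ attaining $n(R)$. Take a smooth $\chi$ with values in $[0,1]$ and compact support in $B_1$, and put $\sigma=\chi(\cdot/R)\nu$. This measure has at most $n(R)$ atoms. Denote its total mass by $m$.

Exactness of $\nu$, the Lipschitz property of $\chi$ and Lemma A.4(a) give, uniformly in $x$,

$$F*\sigma(x)=f(0)\chi(x/R)+O(1/R),\qquad F_0*\sigma(x)=\chi(x/R)+O(1/R).$$

Integrating the second identity over $B_R$ shows that $m\ge R^d\big(\int\chi-O(1/R)\big)$. Next,

$$\frac{H(0)m^2}{n(R)}\le\int H*\sigma\,d\sigma\le\int F*\sigma\,d\sigma\le m\big(f(0)+O(1/R)\big).$$

The first inequality keeps only the diagonal terms and uses Cauchy–Schwarz. The second follows by integrating $\widehat H\le\widehat F$ against $|\widehat\sigma|^2$.

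Let $R\to\infty$, then $\int\chi\uparrow v_d$ and $\alpha\uparrow1$. We obtain

$$\rho_d\ge\frac{\int f}{(2\pi)^df(0)}.$$

This proves (2), and also shows that $0<\rho_d<\infty$.

For $d=1$, take $f=u*u$ with $u$ even, smooth, compactly supported in $(-1/2,1/2)$, and approaching the indicator of that interval. This gives $\Delta_1^{\rm LP}=\Delta_1^{\rm lat}=1$.

Viazovska (2017) and Cohn, Kumar, Miller, Radchenko and Viazovska (2017) constructed admissible Schwartz functions showing that

$$\Delta_8^{\rm LP}=\Delta_8^{\rm lat}=\frac{\pi^4}{384},\qquad \Delta_{24}^{\rm LP}=\Delta_{24}^{\rm lat}=\frac{\pi^{12}}{12!}.$$

The stated constants follow from $\lambda_1=\pi^2/4$, $v_1=2$, $v_8=\pi^4/24$ and $v_{24}=\pi^{12}/12!$.

**Step 2: A hard menu.** Fix $\eta>0$. Define $\omega$ and $L$ by

$$\omega^2=(2+\eta)\frac{\log M}{d},\qquad \rho_dv_d\big((1+\eta)L\omega\big)^d=M.$$

Then $L\to\infty$, and $\omega^2\ge(2+\eta)\log L$ for large $M$.

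Rescale a measure attaining $n((1+\eta)L\omega)$. This gives a member of $\mathcal Q_\omega$ with at most $M$ support points in $B_{(1+\eta)L}$. Apply Lemma A.4(b) with the Dirichlet envelope on $B_1$. It yields a prior with at most $M$ atoms and

$$J(\mu)\le(1+o(1))\frac{4\lambda_d}{L^2}=(1+o(1))(1+\eta)^2(1+\eta/2)\,t_M.$$

Since $\eta$ is arbitrary, (1) gives $d\,G_d(M,s)\le(1+o(1))t_M$. When $\Delta_d=\Delta_d^{\rm lat}$, the lattice measures of Step 1 can be used in this construction.

**Step 3: No prior has less information.** Let $A_M$ have at most $M$ points, and let $r_M\sqrt{\log M}\to0$. We claim that

$$\mu_M(A_M^{r_M})\to1\quad\Longrightarrow\quad\liminf_{M\to\infty} J(\mu_M)/t_M\ge1. \tag{5}$$

It suffices to consider a subsequence along which $J(\mu_M)=O(t_M)$. Drop the subscripts, and put $p=\mu*\varphi$ and $\omega^2=(2/d)\log M$. Then

$$\sqrt{J(\mu)}\le C\omega e^{-\omega^2/2}.$$

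For each $y$, define a magnified copy $\nu_y$ of the prior by

$$\int F\,d\nu_y=\frac{\omega^d}{p(y)}\int F\big(\omega(y-x)\big)\,\mu(dx).$$

Let $Y$ have density $p$. By Fubini's theorem, $\mathbb E\nu_Y$ is Lebesgue measure. Let $\nu_y'$ be the part of $\nu_y$ that comes from outside $A^r$. For fixed $R$,

$$\mathbb E\int(1+\|x\|)^{-d-1}d\nu_Y=C,\qquad \mathbb E\,\nu'_Y(B_R)=|B_R|\big(1-\mu(A^r)\big)\to0. \tag{6}$$

Fix $F\in\mathcal F_1$. Its Fourier transform is supported in $B_\alpha$ for some $\alpha<1$. Apply Lemma A.2 to $\omega^dF(\omega\,\cdot)$. The kernel has transform $\widehat F(\xi/\omega)e^{\|\xi\|^2/2}$, and each fixed derivative of this function has $L^1$ norm at most $C\omega^Ce^{\alpha^2\omega^2/2}$. A bound of the same form therefore holds for $\int\|z\|\,|k|$. Hence

$$\mathbb E\Big|\int F\,d\nu_Y-\int F\,dx\Big|\le C\omega^Ce^{-(1-\alpha^2)\omega^2/2}\to0. \tag{7}$$

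Now fix $R$ with $n(R)\ge1$, and let

$$S=\big\{y:\ \#\big(A\cap(y+B_{R/\omega})\big)\ge n(R)\big\}.$$

We show that $\mathbb P(Y\in S)\to1$.

Suppose instead that $\mathbb P(Y\notin S)$ stays bounded away from zero along a subsequence. Choose a countable family that is dense in $\mathcal F_1$ for the norm $\sup_x(1+\|x\|)^{d+1}|F(x)|$. By (6), (7) and Markov's inequality, we can pick points $y_M\notin S$ such that:

- $\int(1+\|x\|)^{-d-1}d\nu_{y_M}$ is bounded;
- $\nu'_{y_M}(B_R)\to0$;
- $\int F\,d\nu_{y_M}\to\int F\,dx$ for every $F$ in the countable family.

By weak-* compactness of the weighted measures, a further subsequence converges to a nonnegative measure $\nu$. The convergence holds against every continuous function that is $o(\|x\|^{-d-1})$ at infinity. The first and third properties give $\nu\in\mathcal Q_1$.

The rescaled menus $\omega(y_M-A)$ have at most $n(R)-1$ points in $B_R$. Pass to a subsequence along which those points converge. The measure $\nu_{y_M}-\nu'_{y_M}$ is supported within distance $\omega r\to0$ of the rescaled menu. Together with the second property, this shows that $\nu$ has at most $n(R)-1$ support points in the open ball $B_R$. This contradicts the definition of $n(R)$.

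Thus $\int_Sp\to1$. Integrating the count in the definition of $S$ over $y$ gives

$$|S|\le\frac{M|B_R|}{\omega^dn(R)}.$$

Lemma A.1 now yields

$$J(\mu)\ge(1-o(1))\,4\lambda_d\Big(\frac{v_d\,n(R)}{M|B_R|}\Big)^{2/d}\omega^2 .$$

Letting $M\to\infty$ and then taking the supremum over $R$ proves (5).

**Step 4: The estimator.** Set

$$r=\max\Big\{\Big(\frac{s^2}{\log M}\Big)^{1/4},\frac1{\log M}\Big\},\qquad \eta=\max\Big\{\frac sr,\frac1{\log M}\Big\}.$$

Since $s^2\log M\to0$, each of $r\sqrt{\log M}$, $\eta$ and $s^2/(\eta r^2)$ tends to zero.

Claim (5) holds for every sequence of menus and priors. Hence the hypothesis of Lemma 3.1 holds with some $g=(1-o(1))t_M$. The resulting estimator has risk at most $d-(1-o(1))t_M$ under (EXP) and (OBS). Under (EXP) alone, its risk is at most $d+t_M\log M=d+o(1)$. ∎

### C.3. Proof of Proposition 5.3

Applying (3) to each coordinate gives $G(A_L)\ge(1-o(1))4\pi^2/L^2$.

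For the upper bound, center the cube at the origin. Put $\omega=2\sqrt{\log L}$ and $h=c_d/\sqrt{\log L}$. Let $P$ be a real $L$-periodic trigonometric polynomial with frequencies in $B_\omega$, and suppose that $P\ge0$ on $A_L$. We first show that its integral over the cube is nonnegative.

Fix a Schwartz function $H$ with $\widehat H=1$ on $B_1$, and let $H_\omega=\omega^dH(\omega\,\cdot)$. Then $P=P*H_\omega$. Every point of the cube is within $h$ of a point where $P\ge0$, so the negative part of $P$ satisfies

$$P_-\le|P|*E,\qquad E(x):=\sup_{\|u\|\le h}|H_\omega(x+u)-H_\omega(x)|.$$

For sufficiently small $c_d$, we have $\int E\le C\omega h\le1/2$. Integrating over the cube gives $\int P=\int|P|-2\int P_-\ge0$.

By the separating hyperplane theorem, there are therefore nonnegative weights on $A_L$ that integrate exactly every $L$-periodic trigonometric polynomial with frequencies in $B_\omega$. By Poisson summation, their periodic extension belongs to $\mathcal Q_\omega$.

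Apply Lemma A.4(b) with the cosine envelope on the centered cube of side $1-2\eta$. It gives a prior on $A_L$ with

$$J(\mu)\le(1+o(1))\frac{4\pi^2d}{(1-2\eta)^2L^2}.$$

Letting $\eta\downarrow0$ completes the proof. ∎

## D. Proofs of the Auxiliary Lemmas

### D.1. Proof of Lemma A.1

The Faber–Krahn inequality states that every $w\in H^1(\mathbb R^d)$ vanishing outside a set of volume $V$ satisfies

$$\|\nabla w\|_2^2\ge\lambda_d(v_d/V)^{2/d}\|w\|_2^2.$$

Apply it to $w=(\sqrt p-t)_+$ with $t^2=\sqrt\eta/|S|$. We have

$$|\{w>0\}|\le|S|+\eta/t^2=(1+\sqrt\eta)|S|$$

and

$$\|w\|_2\ge\|\sqrt p\|_{L^2(S)}-t|S|^{1/2}\ge\sqrt{1-\eta}-\eta^{1/4}.$$

The main claim follows from $I(p)\ge4\|\nabla w\|_2^2$ and $2/d\le2$. The fraction is decreasing in $\eta$ on $(0,1/16]$ and exceeds $1/8$ at $\eta=1/16$.

Finally, for $w\in H_0^1(B_1)$, integration by parts gives

$$d\,\|w\|_2^2=-2\int w\,x\cdot\nabla w\le2\|w\|_2\|\nabla w\|_2.$$

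Thus $4\lambda_d\ge d^2$. ∎

### D.2. Proof of Lemma A.2

Let $p=\mu*\varphi$. Since $F=k*\varphi$ and $\int k=\int F$,

$$F*\mu-\Big(\int F\Big)p=\int k(z)\,[p(\cdot-z)-p]\,dz.$$

Now use $\|p(\cdot-z)-p\|_1\le\|z\|\int\|\nabla p\|\le\|z\|\sqrt{I(p)}$. ∎

### D.3. Proof of Lemma A.3

Put $\theta=\nu*\varphi$ and $p=(a\nu)*\varphi$, so that $p$ has mass $m$. Outcomes with $m=0$ contribute zero to all the integrals below. For $m>0$, define the probability measures

$$Q_y(dx)=\frac{\varphi(y-x)\,\nu(dx)}{\theta(y)},\qquad P_y(dx)=\frac{a(x)\varphi(y-x)\,\nu(dx)}{p(y)}.$$

Let $b=\nabla p(y)/p(y)=\int(x-y)\,dP_y$. Completing the square gives

$$\log\int e^{b\cdot(x-y)}dQ_y=\frac{\|b\|^2}2+\log\frac{\theta(y+b)}{\theta(y)}\le\frac{\|b\|^2}2+\varepsilon\|b\|.$$

By the variational inequality for relative entropy, $\|b\|^2$ is at most $\mathrm{KL}(P_y\|Q_y)$ plus the left side. Hence

$$\frac{\|b\|^2}{2}\le\int\log a\,dP_y-\log\frac{p(y)}{\theta(y)}+\varepsilon\|b\|.$$

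Multiply by $p(y)$, integrate, and use Cauchy–Schwarz:

$$\tfrac12I(p)\le\int a\log a\,d\nu-\int p\log\frac p\theta+\varepsilon\sqrt{mI(p)}. \tag{8}$$

We now take expectations. We have $\mathbb Em=1$, $\mathbb E\theta=1$ and $\mathbb Ep=a*\varphi$. Also $\mathbb EI(p)\le d$, because $I(p)=mJ(a\nu/m)\le md$. Since $p/\theta\le\sup a$, expectation and integration can be exchanged in the second term on the right of (8). Joint convexity of $(u,v)\mapsto u\log(u/v)$ gives

$$\mathbb E\Big[p\log\frac p\theta\Big]\ge(a*\varphi)\log(a*\varphi).$$

Write $\mathsf h$ for differential entropy. It follows that

$$\tfrac12\mathbb EI(p)\le\mathsf h(a*\varphi)-\mathsf h(a)+\varepsilon\sqrt{\mathbb EI(p)}.$$

Let $\varphi_t$ be the $\mathcal N(0,t\mathbf I_d)$ density. By de Bruijn's identity (Stam, 1959), and because convolution does not increase Fisher information,

$$\mathsf h(a*\varphi)-\mathsf h(a)=\tfrac12\int_0^1I(a*\varphi_t)\,dt\le\tfrac12I(a).$$

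Solving the resulting quadratic inequality gives

$$\mathbb E\big[mJ(a\nu/m)\big]=\mathbb EI(p)\le\big(\sqrt{I(a)}+2\varepsilon\big)^2 .$$

Restrict this expectation to $\mathcal E$. Some outcome in $\mathcal E$ with $m>0$ has $J(a\nu/m)$ no larger than its $m$-weighted average over $\mathcal E$, which proves the claim. ∎

### D.4. Proof of Lemma A.4

(a) Every translate of $F_0$ has $\nu$-integral one, and $F_0$ is bounded below by a positive constant on some ball. Cover a unit ball by finitely many translates of that ball.

(b) Choose $\alpha<1$ with $\alpha^2(2+\eta)>2$. Split $\varphi=\varphi^{\rm lo}+\varphi^{\rm hi}$, where

$$\widehat{\varphi^{\rm lo}}(\xi)=\psi_\alpha(\xi/\omega)e^{-\|\xi\|^2/2}.$$

Exactness of $\nu_L$ gives $\nu_L*\varphi^{\rm lo}\equiv1$.

The transform of $\varphi^{\rm hi}$ vanishes on $B_{\alpha\omega}$. Its derivatives are bounded by polynomials times $e^{-\|\xi\|^2/2}$, uniformly in $\omega\ge1$. Fourier inversion and integration by parts therefore give

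$$|\varphi^{\rm hi}(x)|+\|\nabla\varphi^{\rm hi}(x)\|\le C\omega^Ce^{-\alpha^2\omega^2/2}(1+\|x\|)^{-d-1}.$$

For $\omega\ge1$ we have $\nu_L\in\mathcal Q_1$, so part (a) applies. For large $L$, it yields

$$\varepsilon:=\sup\|\nabla\log(\nu_L*\varphi)\|\le C\omega^Ce^{-\alpha^2\omega^2/2}=o(1/L).$$

Let $\nu$ be the translate of $\nu_L$ by a random vector $t$ with density $F_0$. Its expectation is Lebesgue measure, since $F_0*\nu_L\equiv1$. Put

$$a=L^{-d}a_0(\cdot/L),\qquad \mathcal E=\{\|t\|<\eta L\}.$$

By part (a), $m=\int a\,d\nu$ is bounded uniformly in $t$ and in large $L$. Since $\mathbb Em=1$ and $\mathbb P(\mathcal E)\to1$, we get $\mathbb E[m1_{\mathcal E}]\to1$.

Lemma A.3 now gives an outcome in $\mathcal E$ with

$$J(a\nu/m)\le(1+o(1))\,I(a_0)/L^2.$$

Translate this prior by $-t$. Its information is unchanged, and it is concentrated on $\operatorname{supp}\nu_L\cap L(D+B_\eta)$. ∎
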